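# It All Adds Up! The Cost of Screening with Common Random Numbers and Convex Sample Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening a continuous solution space to precision $\varepsilon$ carries two costs: estimating a mean takes order $\varepsilon^{-2}$ replications, and outlining a convex set in $q$ dimensions takes order $\varepsilon^{-(q-1)/2}$ solutions. We show that these costs can be added instead of multiplied. We assume convex sample paths with known square-integrable Lipschitz bounds, pathwise gradient estimators, and sequential use of common random numbers. For each fixed $q\ne5$ and each fixed, small, positive optimality tolerance, the minimax number of replications has order $\varepsilon^{-2}+\varepsilon^{-(q-1)/2}$ when each solution must be screened correctly with high probability. Requiring all decisions to be correct at once multiplies the second term by $\log(1/\varepsilon)$. For $q=5$ we determine both budgets up to logarithms. Without common random numbers, or without convex sample paths, at least order $\varepsilon^{-(q+1)/2}$ replications are needed.

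## 1 INTRODUCTION

Suppose that the performance of a simulated system depends on $q$ continuous parameters, and that a decision-maker wants to know which solutions come within $\delta$ of the best. Only finitely many solutions can be simulated, and each only finitely often. Any verdict on the others must rest on structure in the model.

Plausible screening turns such structure into statistical guarantees (Plumlee and Nelson 2018; Eckman et al. 2022; Zhao et al. 2025). For convex performance functions, Eckman et al. (2021) showed that stochastic gradient estimators can make screening both stronger and cheaper to compute. Their methods retain each acceptable solution with high probability, but the experimental set is fixed, so some poor solutions survive at any sample size. They simulate solutions independently and leave dependent sampling undeveloped. This raises a basic question: how much simulation does it take to remove the solutions that miss the tolerance by more than $\varepsilon$?

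Convexity of a performance function is usually established by showing that every sample path is convex, as in the models of Plambeck et al. (1996). That argument proves more than independent sampling can use. Once the random numbers are fixed, the simulation is an exact convex function with exact gradients, and plausible inference can be applied to it without statistical error.

We build screening procedures on this observation and prove that their budgets are optimal in order. Under the assumptions of Section 2, for fixed $q\neq5$ and fixed small $\delta>0$, the number of replications needed to screen each solution correctly with high probability has order

$$\varepsilon^{-2}+\varepsilon^{-(q-1)/2}.$$

For $q\le4$, screening the whole space therefore has the same order of cost as estimating one mean. For $q\ge6$, it has the same order of cost as screening a model with no noise. In contrast, running the same random numbers at every simulated solution costs at least the product of the two terms.

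Several earlier results concern related budgets. Bachoc et al. (2021) obtained the order $\varepsilon^{-(q-1)/2}$ for nondegenerate level sets of convex functions that have Lipschitz gradients and are observed without noise. Simchowitz et al. (2018) studied univariate convex functions under independent noise, where the statistical and geometric costs multiply. Zheng et al. (2026) studied the minimax complexity of identifying near-optimal regions and showed that the task can remain expensive when an optimal solution is known.

Our estimators are multilevel Monte Carlo estimators (Heinrich and Sindambiwe 1999; Giles 2008; Rosenbaum and Staum 2017). A switch between the Monte Carlo exponent and an approximation exponent is familiar from that literature, where smooth functions are interpolated on designs that fill the space. Two further difficulties arise here. Convex sample paths have kinks in different places, so each needs its own design. In addition, attaining $q-1$ in the exponent requires concentrating effort near an unknown surface that need not be smooth.

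For the first difficulty we use a sandwich method in the tradition of Rote (1992) and Kamenev (1992), analyzed with the packing idea of Dudley (1974) in the coordinates of Minty (1962). For the second we use a covering theorem of Arya et al. (2024). The walk through ellipsoids in Section 5 adapts data structures that Arya et al. (2017) and Abdelkader and Mount (2018) designed for known convex bodies.

Section 2 gives the model and the guarantees, and Section 3 treats a single sample path. Sections 4 and 5 present two screening procedures. Section 6 gives the lower bounds and the main conclusion, Theorem 4. Section 7 lists open questions. Proofs are in the appendix.

## 2 SETTING AND GOALS

### 2.1 Stochastic Simulation with Common Random Numbers

The solution space $\mathscr X\subset\mathbb R^q$ is a known convex body, meaning a compact convex set with nonempty interior. It has diameter at most 1 and contains a ball of radius $r_0$. We write $\mathbb B$ for the closed Euclidean unit ball.

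We call the random input $\xi$ of a replication its *seed*. Fresh seeds are independent and identically distributed. A replication at solution $x$ with seed $\xi$ returns an output $Y(x,\xi)$ and a gradient estimator $G(x,\xi)$, both jointly measurable. The performance $\mu(x)\equiv\mathbb E[Y(x,\xi)]$ is assumed finite.

A procedure chooses each solution in light of past outputs and runs it with either a fresh seed or an earlier one. The latter option is common random numbers (CRN). Every replication costs one unit, and other computation is not counted.

**Assumption 1** For every seed $\xi$ and all $x,y\in\mathscr X$,

$$Y(y,\xi)\ge Y(x,\xi)+G(x,\xi)^\top(y-x)\qquad\text{and}\qquad\|G(x,\xi)\|\le L(\xi),$$

where $L(\xi)>0$ is reported with each replication and $\mathbb E[L(\xi)^2]\le1$.

Each sample path is then convex and $L(\xi)$-Lipschitz, and $\mu$ is convex and 1-Lipschitz. The two bounds of 1 only fix the units. We assume neither differentiability nor normality, and the variance of $Y(x,\xi)$ is unrestricted. For example, the completion time of an activity network with durations $x^{(i)}\xi^{(i)}$ satisfies the displayed inequalities with its pathwise gradient and $L(\xi)=\|\xi\|$.

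### 2.2 Acceptable Solutions and Guarantees

Let $\mu^*\equiv\min_{\mathscr X}\mu$. For $\delta\ge0$, the acceptable solutions are $\mathscr A_\delta\equiv\{x\in\mathscr X:\mu(x)\le\mu^*+\delta\}$. Fix $\alpha\in(0,1/2)$ and a precision $\varepsilon\in(0,1/2]$, and let $\mathscr S$ be the set that a procedure retains.

**Definition 1** (Pointwise guarantee) A procedure has the *pointwise guarantee* if, for every model satisfying Assumption 1, $\mathbb P(x_0\in\mathscr S)\ge1-\alpha$ for all $x_0\in\mathscr A_\delta$ and $\mathbb P(x_0\in\mathscr S)\le\alpha$ for all $x_0\notin\mathscr A_{\delta+\varepsilon}$.

**Definition 2** (Uniform guarantee) A procedure has the *uniform guarantee* if, for every model satisfying Assumption 1, $\mathbb P(\mathscr A_\delta\subseteq\mathscr S\subseteq\mathscr A_{\delta+\varepsilon})\ge1-\alpha$.

Definition 1 pairs the finite-sample confidence of Eckman et al. (2021) with a finite-sample form of consistency. Definition 2 is stronger and also covers solutions chosen after the data have been seen.

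Let $N^{\rm P}(\varepsilon)\le N^{\rm U}(\varepsilon)$ be the smallest deterministic budgets of replications under which the two guarantees can be delivered. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $q$, $\alpha$ and $r_0$, unless dependence on $\delta$ is stated.

### 2.3 An Anchor Solution

Both procedures start by finding one good solution. Put $a\equiv\varepsilon/7$. After $n$ projected stochastic subgradient steps of size $n^{-1/2}$, the average iterate has expected optimality gap at most $n^{-1/2}$ (Nemirovski et al. 2009). Take $n=\lceil16/(\alpha a)^2\rceil$ and round the result to a fixed finite $a$-net of $\mathscr X$. By Markov's inequality, the resulting *anchor* $\hat x$ satisfies

$$\mathbb P\big(\mu(\hat x)\le\mu^*+2a\big)\ge1-\alpha/4.\tag{1}$$

From now on we condition on $\hat x$ and write

$$\overline Y(x,\xi)\equiv Y(x,\xi)-Y(\hat x,\xi),\qquad f(x)\equiv\mu(x)-\mu(\hat x),\qquad A\equiv\{x\in\mathscr X:f(x)\le\delta\}.$$

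Always $\mathscr A_\delta\subseteq A$. On the event in (1), $f(x)\le\delta+5a$ implies $x\in\mathscr A_{\delta+\varepsilon}$. It therefore suffices to retain the points of $A$ and screen out those with $f>\delta+5a$.

## 3 PLAUSIBLE INFERENCE ON A SINGLE SAMPLE PATH

Fix a seed, and let $F\equiv\overline Y(\cdot,\xi)/L(\xi)$ and $g\equiv G(\cdot,\xi)/L(\xi)$. After simulating $x_1,\dots,x_m$ with this seed, we know that $\ell_m\le F\le u_m$ on $\mathscr X$, where

$$\ell_m(x)\equiv\max_{i\le m}\big\{F(x_i)+g(x_i)^\top(x-x_i)\big\},\qquad u_m(x)\equiv\max_{v\in\mathbb B}\min_{i\le m}\big\{F(x_i)+v^\top(x-x_i)\big\}.$$

The upper bound follows by taking $v=g(x)$.

Given a nonempty compact set $D\subseteq\mathscr X$ and a tolerance $h>0$, the *sandwich rule* starts at a fixed point of $D$. It then repeatedly simulates the point of $D$ at which $u_m-\ell_m$ is largest, breaking ties lexicographically. It stops when $u_m-\ell_m\le h$ on $D$. Let $Y^{D,h}(\cdot,\xi)$ be $L(\xi)$ times the final lower bound. This function is known everywhere, is $L(\xi)$-Lipschitz, and satisfies

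$$0\le\overline Y(x,\xi)-Y^{D,h}(x,\xi)\le hL(\xi)\quad\text{for all }x\in D.\tag{2}$$

To count replications, let $\Pi(D,h)$ be the largest number of pairs $(x_i,v_i)\in D\times\mathbb B$ such that

$$(v_i-v_j)^\top(x_i-x_j)>h\quad\text{for all }i\ne j.$$

This quantity is monotone and subadditive in $D$, and $\Pi(D,h)\le|D|$.

**Lemma 1** The sandwich rule simulates at most $1+2\Pi(D,h/3)$ points of $D$.

**Lemma 2** Let $K$ be a convex body and $0<\lambda\le1$. If every point of $D$ is within distance $\lambda$ of $\partial K$, then $\Pi(D,5\lambda)\le c\lambda^{-(q-1)/2}$, where $c$ depends only on $q$ and an upper bound on the diameter of $K$.

Thus any sample path can be learned to accuracy $15\lambda L(\xi)$ near any convex surface from order $\lambda^{-(q-1)/2}$ replications. Neither the path nor the surface has to be smooth.

## 4 SCREENING WITH A UNIFORM GUARANTEE

We take $q\ge2$, since the case $q=1$ follows by adding a dummy coordinate and rescaling. Place the origin at $\hat x$. The procedure grows a convex body $K$ of good solutions until a slight enlargement,

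$$K^{[\lambda]}\equiv K+\lambda(K-K),$$

contains $A$. Each round of growth tests only finitely many solutions.

**Lemma 3** Let $\theta\equiv1/(8q+12)$. For every convex body $K$ and $0<\lambda\le3$, there is a set $\mathsf T(K,\lambda)$ of cardinality $\lesssim\lambda^{-(q-1)/2}$ such that every $x\in K^{[\lambda]}$ satisfies

$$x\in\operatorname{conv}\Big(\mathsf T(K,\lambda)\cap\big((1-\theta)x+\theta K\big)\Big)+\tfrac\lambda4(K-K).$$

Let $O$ be convex with $K\subseteq O\subseteq\mathscr X$. To *update $K$ at scale $\lambda$ within $O$*, we obtain estimates $\hat f(p)$ at the test points $p\in(\mathsf T(K,\lambda)\cap O)\setminus K$. We then replace $K$ by the convex hull of $K$ and the test points with $\hat f(p)\le\delta+2a$.

The procedure has two phases. In both, $C$ is a sufficiently large constant depending on $q$ and $\alpha$.

*Phase 1 finds the rough shape of $A$.* Let $I=\lceil\log_2(1/a)\rceil$ and start from $K=2^{-I}\mathscr X$. For $i=I-1,\dots,0$, update $K$ at scale 3 within $2^{-i}\mathscr X$. Here $\hat f(p)$ is the average of $\overline Y(p,\xi)$ over $\lceil C2^{-i}/a^2\rceil$ fresh seeds. Call the result $K_0$, and set $O_0\equiv\mathscr X\cap K_0^{[1]}$.

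*Phase 2 narrows the undecided region.* Let $\lambda_j\equiv4^{-j}$ and $T\equiv\lceil\log_4(1/a)\rceil$. At stage $j=0,\dots,T-1$, define

$$D_j\equiv O_j\setminus\operatorname{int}K_j,\qquad Y_j\equiv Y^{D_j,15\lambda_j},\qquad Y_{-1}\equiv0.$$

Draw $n_j\equiv\lceil C(j+1)\lambda_j^2/(aw_j)^2\rceil$ fresh seeds, where

$$w_j\equiv\frac1{2(j+1)^2}\ \text{ if }q\le4,\qquad w_j\equiv\frac1T\ \text{ if }q=5,\qquad w_j\equiv\frac1{2(T-j)^2}\ \text{ if }q\ge6.$$

For each seed, compute $Y_j$ and $Y_{j-1}$ and simulate the test points. Writing $\widehat{\mathbb E}_j$ for the average over these seeds, put

$$\hat f(p)\equiv\sum_{i=0}^j\widehat{\mathbb E}_i\big[Y_i(p,\xi)-Y_{i-1}(p,\xi)\big]+\widehat{\mathbb E}_j\big[\overline Y(p,\xi)-Y_j(p,\xi)\big].\tag{3}$$

Update $K_j$ at scale $\lambda_j$ within $O_j$ to obtain $K_{j+1}$, and set $O_{j+1}\equiv O_j\cap K_{j+1}^{[\lambda_{j+1}]}$. The procedure retains the convex set $\mathscr S=O_T$.

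Stage $j$ uses roughly $(\lambda_j/\varepsilon)^2$ seeds and runs each at roughly $\lambda_j^{-(q-1)/2}$ solutions. Many sample paths are thus learned coarsely, and a few are learned finely on a thin shell.

**Theorem 1** Under Assumption 1, for every $\delta\ge0$, this procedure has the uniform guarantee. Its number of replications is always

$$\lesssim\begin{cases}\varepsilon^{-2}&\text{if }q\le4,\\ \varepsilon^{-2}\log^4(1/\varepsilon)&\text{if }q=5,\\ \varepsilon^{-(q-1)/2}\log(1/\varepsilon)&\text{if }q\ge6.\end{cases}$$

The constants do not depend on $\delta$.

## 5 SCREENING WITH A POINTWISE GUARANTEE

For $q\ge6$, the logarithm in Theorem 1 pays for making every test correct at once. That procedure cannot simply tolerate a few errors, because one wrongly accepted point can distort a large part of a convex hull. We now give a procedure in which errors have only local effects.

In this section $q\ge6$ and $0<\delta\le1$, and constants may depend on $\delta$. On $\hat x+(\delta/2)(\mathscr X-\hat x)$ we have $f\le\delta/2$, and this set contains a known ball of radius $r\equiv\delta r_0/2$. Place the origin at the center of that ball, so that $r\mathbb B\subseteq A\subseteq\mathbb B$.

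The first ingredient screens a finite batch of points. Call the label given to a point *$\eta$-correct* unless it accepts a point outside $A$ or rejects a point of $(1-\eta)A$.

**Lemma 4** Let $P\subset\mathbb R^q$ be finite, $0<\eta\le1$ and $0<\beta\le1/2$. The points of $P$ can be labeled so that each label is $\eta$-correct with probability at least $1-\beta$, with an expected number of replications $\lesssim(\eta^{-(q-1)/2}+|P|)\log(1/\beta)$.

The second ingredient decides which points to test. A *frame* is a pair $(y,E)$ consisting of a point and a full-dimensional ellipsoid centered at the origin. Two frames are *$s$-near* if

$$E\subseteq(1+s)E',\qquad E'\subseteq(1+s)E,\qquad y-y'\in s(E\cap E').$$

Fix a maximal family $\mathscr F$ of frames that contains $(0,(r/4)\mathbb B)$ and in which no two members are $\frac14$-near. Every frame is then $\frac14$-near some member.

The number of members that are $s$-near any given frame is bounded in terms of $q$ and $s$. Indeed, nearness is affine invariant, and the frames that are $s$-near $(0,\mathbb B)$ form a compact set. That set can be split into finitely many parts within each of which all frames are $\frac14$-near one another.

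Put $R\equiv\max\{64\sqrt q,4/r\}$, $\kappa\equiv1/(64\sqrt qR)$ and $J\equiv1+\lceil\log_2(1/a)\rceil$. Let $H$ bound the number of members that are $R^2$-near a frame. Give each $(y,E)\in\mathscr F$ a test set $\mathsf N$ with $|\mathsf N|\lesssim1$ and $y+4RE\subseteq\mathsf N+\kappa E$.

Every ray from the origin starts in the frame $(0,(r/4)\mathbb B)$. Step $j=0,\dots,J-1$ proceeds as follows.

1. Pool the test sets of all frames occupied by some ray. Label them by Lemma 4, using fresh seeds and $\eta=\eta_j\equiv\kappa2^{-j}/(8R)$. Take $\beta=\beta_j/\max|\mathsf N|$, where $\beta_j\equiv(\alpha/4)(2H)^{j-J}$.
2. For each ray, let $\hat A$ be the convex hull of the accepted points in the test set of its own frame. Let $\hat b$ be the farthest point of $\hat A$ on the ray. Put $\hat z\equiv(1-2^{-j-1})\hat b$ and $\hat M\equiv(\hat A-\hat z)\cap(\hat z-\hat A)$, and let $E^\circ$ be the ellipsoid of largest volume in $\hat M/16$.
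3. Move the ray to a member of $\mathscr F$ that is $\frac14$-near $(\hat z,E^\circ)$. If this is undefined, or the new frame is not $R^2$-near the old one, leave the ray in its old frame.

A solution $x\ne0$ is screened out if $(1-\kappa2^{1-J})\|x\|>\|\hat b\|$, where $\hat b$ is computed for its ray at the last step. If that $\hat b$ is undefined, $x$ is retained.

When its labels are correct, a ray's frame tracks the local shape of $A$ as it approaches the boundary. All rays draw their frames from one family, so they share tests, and only finitely many frames are ever occupied.

**Theorem 2** Under Assumption 1, let $q\ge6$ and $0<\delta\le1$. There is a constant $c$, depending on $q$, $\alpha$, $r_0$ and $\delta$, such that this procedure has the pointwise guarantee even if it is halted, retaining everything, upon reaching $c\varepsilon^{-(q-1)/2}$ replications.

## 6 OPTIMALITY

Screening is trivial when $\delta$ is so large that all solutions are acceptable, so we restrict attention to $\delta\le\delta_0\equiv r_0^2/8$. All lower bounds below use continuously differentiable sample paths with $L\equiv1$.

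**Theorem 3** Let $0\le\delta\le\delta_0$, and let $\varepsilon$ be sufficiently small.

(a) A procedure with the pointwise guarantee uses $\gtrsim\varepsilon^{-2}$ distinct seeds in the worst case.

(b) It simulates $\gtrsim\varepsilon^{-(q-1)/2}$ distinct solutions in the worst case, even if the guarantee is required only for models without noise.

(c) $N^{\rm U}(\varepsilon)\gtrsim\varepsilon^{-(q-1)/2}\log(1/\varepsilon)$.

Theorems 1–3 together give the main result.

**Theorem 4** Under Assumption 1, for $q\ne5$ and all sufficiently small $\varepsilon$,

$$N^{\rm P}(\varepsilon)\asymp\varepsilon^{-2}+\varepsilon^{-(q-1)/2}\quad\text{for each fixed }\delta\in(0,\delta_0],$$

with constants that may depend on $\delta$, and

$$N^{\rm U}(\varepsilon)\asymp\varepsilon^{-2}+\varepsilon^{-(q-1)/2}\log(1/\varepsilon)\quad\text{uniformly in }\delta\in[0,\delta_0].$$

For $q=5$ and $\delta\in[0,\delta_0]$, both budgets lie between the orders $\varepsilon^{-2}$ and $\varepsilon^{-2}\log^4(1/\varepsilon)$.

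The customary way to use CRN fixes $k$ and $n$ and runs the same $n$ seeds at each of $k$ solutions. By parts (a) and (b) of Theorem 3, any such design needs $kn\gtrsim\varepsilon^{-(q+3)/2}$, even if the solutions are chosen sequentially. The next result shows that CRN and convex sample paths are both needed for the orders in Theorem 4 when $q\ge4$.

**Theorem 5** Fix $\delta\in(0,\delta_0]$, and allow constants to depend on $\delta$. For sufficiently small $\varepsilon$, the pointwise guarantee requires $\gtrsim\varepsilon^{-(q+1)/2}$ replications in each of the following settings.

(a) Assumption 1 holds, but every replication uses a fresh seed.

(b) CRN are allowed and $\mu$ is convex, but the sample paths are only assumed to be differentiable with gradients $G$ of norm at most 1.

Part (a) covers every method based on independent sampling, including those of Eckman et al. (2021) with any experimental set.

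## 7 CONCLUSION

When sample paths are convex with known Lipschitz bounds, plausible inference can be applied to each path before averaging. Doing so at several resolutions gives screening budgets of optimal order in every fixed dimension other than five.

Two logarithmic gaps remain: the case $q=5$, and the pointwise guarantee with $\delta=0$ and $q\ge6$. The results concern replications only. Our constants grow at least exponentially with $q$, the geometric computations may be demanding, and we report no numerical experiments. A practical implementation of the sandwich rule together with estimator (3) would be a natural next step.

## 8 APPENDIX

### 8.1 Sample-Path Results

**Proof of Lemma 1.** Call an index $j\ge2$ *type I* if $F(x_j)-\ell_{j-1}(x_j)>h/3$, and *type II* otherwise.

If $j$ is type I and $i<j$, then

$$g(x_j)^\top(x_j-x_i)\ge F(x_j)-F(x_i)>g(x_i)^\top(x_j-x_i)+h/3.$$

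Hence there are at most $\Pi(D,h/3)$ indices of type I.

For an index $i$ of type II, let $v_i\in\mathbb B$ attain the maximum defining $u_{i-1}(x_i)$. Because $x_i$ maximizes $u_{i-1}-\ell_{i-1}$ over $D$, every $y\in D$ satisfies

$$\ell_{i-1}(y)-\ell_{i-1}(x_i)\ge u_{i-1}(y)-u_{i-1}(x_i)\ge v_i^\top(y-x_i).$$

It follows that $F(y)\ge F(x_i)-h/3+v_i^\top(y-x_i)$ on $D$. If $j>i$ is also type II, then

$$F(x_i)+v_j^\top(x_j-x_i)\ge u_{j-1}(x_j)>\ell_{j-1}(x_j)+h\ge F(x_j)+2h/3.$$

Taking $y=x_j$ and combining the two inequalities gives $(v_j-v_i)^\top(x_j-x_i)>h/3$. Hence there are at most $\Pi(D,h/3)$ indices of type II. □

**Proof of Lemma 2.** Take pairs $(x_i,v_i)$ as in the definition of $\Pi(D,5\lambda)$, and choose $y_i\in\partial K$ within $\lambda$ of $x_i$. Then $(v_i-v_j)^\top(y_i-y_j)>\lambda$ for $i\neq j$.

Let $\nu_i$ be an outer normal to $K$ at $y_i$ with $\|\nu_i\|_\infty=1$. Split the indices into $2q$ groups according to a signed coordinate vector $e$ with $e^\top\nu_i=1$. Within one group, put

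$$v_i'\equiv v_i+(1-e^\top v_i)\nu_i.$$

The coefficient of $\nu_i$ lies in $[0,2]$, and $\nu_i^\top(y_i-y_j)\ge0$. Therefore $(v_i'-v_j')^\top(y_i-y_j)>\lambda$.

Since $e^\top v_i'=1$ throughout the group, this inner product is unchanged when both factors are projected onto $e^\perp$. By the inequality $\|s+t\|^2\ge4s^\top t$, the projections of the points $y_i+v_i'$ are more than $2\sqrt\lambda$ apart. They lie in a $(q-1)$-dimensional ball of radius $\operatorname{diam}K+1+2\sqrt q$. Comparing volumes completes the proof. □

### 8.2 Geometric Results

We use the following theorem of Arya et al. (2024).

**Covering theorem.** Let $q\ge2$, $0<s\le1$, and let $K\subset\mathbb R^q$ be a convex body with centroid 0. Then $K$ is covered by at most $c_qs^{-(q-1)/2}$ sets $y+Q$, where each $Q=-Q$ is a convex body and $y+2Q\subseteq(1+s)K$.

We also use an elementary fact. If $Q=-Q$ is a convex body and $\mathsf N$ is finite, then

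$$u+2Q\subseteq\mathsf N+Q\quad\Longrightarrow\quad u\in\operatorname{conv}\big(\mathsf N\cap(u+3Q)\big).\tag{4}$$

To see this, fix $v\ne0$ and let $e$ maximize $v^\top e$ over $Q$. Some $p\in\mathsf N$ lies in $u+2e+Q\subseteq u+3Q$, and it satisfies $v^\top(p-u)\ge v^\top e>0$. So no hyperplane separates $u$ from the hull.

**Proof of Lemma 3.** The claim is translation invariant, so let $K$ have centroid 0. Minkowski's inclusion $-K\subseteq qK$ gives $K^{[\lambda]}\subseteq(1+(q+1)\lambda)K$. Apply the covering theorem to the latter body with $s=\lambda/3$. Each covering set satisfies $y+2Q\subseteq\rho K$, where

$$\rho\equiv(1+\lambda/3)(1+(q+1)\lambda)\le1+(2q+3)\lambda.$$

Put $\tau\equiv1-\theta+\theta/\rho$. For each covering set, choose $\mathsf N$ with $|\mathsf N|\lesssim1$ and $\tau y+2Q\subseteq\mathsf N+\frac\theta{3\rho}Q$. Let $\mathsf T(K,\lambda)$ be the union of these sets.

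If $x\in y+Q$, then $x+Q\subseteq\rho K$, and so

$$\tau x+\tfrac\theta\rho Q\subseteq(1-\theta)x+\theta K.$$

By (4), $\tau x$ lies in the convex hull of the points of $\mathsf N$ in this set. Finally,

$$x-\tau x=\theta(\rho-1)x/\rho\in\tfrac\lambda4K\subseteq\tfrac\lambda4(K-K).\qquad\square$$

### 8.3 The Uniform Guarantee

**Proof of Theorem 1.** *One update.* Suppose that $f\le\delta+4a$ on $K$ and that $|\hat f-f|\le a$ at the test points. Let $K'$ be the result of an update at scale $\lambda$ within $O$. We claim that

$$f\le\delta+4a\text{ on }K'\qquad\text{and}\qquad A\cap O\cap K^{[\lambda]}\subseteq(K')^{[\lambda/4]}.\tag{5}$$

The first claim holds because $f$ is convex and every added point has $f\le\delta+3a$.

For the second, take $x\in A\cap O\cap K^{[\lambda]}$. Every $p\in\mathsf T(K,\lambda)\cap((1-\theta)x+\theta K)$ lies in $O$ and has $f(p)\le\delta+4\theta a\le\delta+a$. It is therefore either in $K$ already or added. Lemma 3 now gives the claim.

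*Phase 1.* Round $i$ has $\lesssim1$ test points, each of norm at most $2^{-i}$. At each of them, $\overline Y(p,\xi)$ has variance at most $4^{-i}$. For large $C$, Chebyshev's inequality bounds the probability of an error exceeding $a$ in this round by $\alpha2^{-i}/8$. The phase thus fails with probability at most $\alpha/4$. It uses $\lesssim\varepsilon^{-2}$ replications.

Suppose that it does not fail. Initially $f\le a$ on $K$ and $2^{-I}A\subseteq K^{[1]}$. If $2^{-i-1}A\subseteq K^{[1]}$ before round $i$, then $0\in K$ gives $2^{-i}A\subseteq K^{[3]}$. Also $2^{-i}A\subseteq A\cap2^{-i}\mathscr X$. By (5), $2^{-i}A\subseteq(K')^{[1]}$ after the round. By induction, $A\subseteq O_0$ and $f\le\delta+4a$ on $K_0$.

*Accuracy in Phase 2.* Whatever the outputs, the bodies $K_j$ increase, the bodies $O_j$ decrease, and $K_j\subseteq O_j$. The sets $D_j$ are therefore nonempty, compact and nested.

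Condition on everything before stage $j$, and let $Z$ be either $Y_j-Y_{j-1}$ or $\overline Y-Y_j$. By (2), $Z(\cdot,\xi)$ is bounded by $60\lambda_jL(\xi)$ on $D_j$. It is also $2L(\xi)$-Lipschitz.

We apply symmetrization and Dudley's entropy integral (Vershynin 2018, Chapters 6 and 8). Let $\bar L^2\equiv\widehat{\mathbb E}_j[L^2]$, so that $\mathbb E\bar L\le1$. Given the seeds, the symmetrized average has sub-Gaussian increments with parameter $\bar Ln_j^{-1/2}\min\{2\|x-y\|,120\lambda_j\}$. Its standard deviation at any one point is at most $60\lambda_j\bar Ln_j^{-1/2}$. Hence

$$\mathbb E\sup_{D_j}\big|\widehat{\mathbb E}_jZ-\mathbb EZ\big|\lesssim\frac1{\sqrt{n_j}}\left(\lambda_j+\int_0^{120\lambda_j}\sqrt{q\log(1+4/t)}\,dt\right)\lesssim\lambda_j\sqrt{\frac{j+1}{n_j}}\le\frac{aw_j}{\sqrt C}.$$

We have $\sum_jw_j\le1$. For large $C$, Markov's inequality shows that the sum of these suprema, over all stages and both choices of $Z$, is at most $a$ with probability at least $1-\alpha/4$.

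Replacing the averages in (3) by expectations over a fresh seed, with the sets $D_i$ held fixed, makes the sum telescope to $f(p)$. Each test point of stage $j$ lies in $D_i$ for all $i\le j$. On the event above, every estimate in Phase 2 is therefore within $a$ of its target.

If neither phase fails, (5) gives $A\subseteq O_T$ and $f\le\delta+4a$ on $K_T$. Every point of $O_T$ is within $\lambda_T\le a$ of $K_T$, so $f\le\delta+5a$ on $O_T$. Together with (1), this proves the uniform guarantee.

*Cost of Phase 2.* Every point of $D_j$ is within $\lambda_j$ of $\partial K_j$. By Lemmas 1–3, each seed at stage $j$ costs $\lesssim\lambda_j^{-(q-1)/2}$ replications. The total is

$$\lesssim\varepsilon^{-(q-1)/2}+\varepsilon^{-2}\sum_{j=0}^{T-1}(j+1)\,2^{j(q-5)}\,w_j^{-2}.$$

The sum is $\lesssim1$ for $q\le4$, $\lesssim T^4$ for $q=5$, and $\lesssim T2^{T(q-5)}$ for $q\ge6$. Since $2^T\asymp\varepsilon^{-1/2}$, the theorem follows. □

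### 8.4 The Pointwise Guarantee

Let $\gamma(x)\equiv\inf\{s>0:x\in sA\}$. For all $x\in\mathscr X$,

$$|f(x)-\delta|\ge\tfrac\delta2\,|\gamma(x)-1|.\tag{6}$$

To verify this, write $x=\gamma(x)b$ with $b\in\partial A$, and recall that $f(0)\le\delta/2$. If $\gamma(x)\le1$, convexity gives $f(x)\le\delta-(1-\gamma(x))\delta/2$. If $\gamma(x)>1$, then $b$ is interior to $\mathscr X$, so $f(b)=\delta$, and convexity gives $f(x)\ge\delta+(\gamma(x)-1)\delta/2$.

**Proof of Lemma 4.** Reject the points outside $\mathscr X$, and let $D_0\equiv P\cap\mathscr X$. Put $h_i\equiv4^{-i}$, and let $I$ be the first index with $h_I\le\eta\delta/8$. We run rounds $i=0,\dots,I$ while unlabeled points remain, and write $m\equiv I-i+1$.

In round $i$, let $D_i$ be the set of unlabeled points. In this proof, $Y_i\equiv Y^{D_i,h_i}$ and $Y_{-1}\equiv0$. By (2), $|Y_i-Y_{i-1}|\le4h_iL$ on $D_i$.

Estimate the mean of this difference at every $p\in D_i$ by a median of block averages, using one common collection of fresh seeds. By Chebyshev's inequality within blocks and Hoeffding's inequality across blocks, $\lesssim16^mm^5\log(1/\beta)$ seeds make each estimate accurate to $h_I/(2m^2)$ except with probability $\beta32^{-m}$.

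Let $\hat f_i(p)$ be the sum of the estimates from rounds $0,\dots,i$. Accept $p$ if $\hat f_i(p)\le\delta-2h_i$, and reject it if $\hat f_i(p)>\delta+2h_i$. Reject any points left after round $I$.

*Correctness.* Call $p$ *regular* as long as all of its estimates have the stated accuracy. It stays regular with probability at least $1-\beta$. For a regular point, (2) and telescoping give

$$|\hat f_i(p)-f(p)|\le h_i+h_I\le2h_i.$$

A regular point that is accepted therefore lies in $A$. A regular point of $(1-\eta)A$ has $f(p)\le\delta-4h_I$ by (6), so it is never rejected and is accepted by round $I$.

*Cost.* A point entering round $i$ as regular satisfies $|f(p)-\delta|\le16h_i$. By (6), $|\gamma(p)-1|\le32h_i/\delta$. All such points lie within $h_i/15$ of one of $\lesssim1$ surfaces $\partial(sA)$, where $s\lesssim1$ is a positive multiple of $h_i/15$. The expected number of points that have become irregular before round $i$ is at most $|P|32^{-m}$.

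Lemma 2, subadditivity, and $2^{q-1}\ge32$ now give

$$\mathbb E\,\Pi(D_i,h_i/3)\lesssim h_i^{-(q-1)/2}+|P|32^{-m}\lesssim\big(\eta^{-(q-1)/2}+|P|\big)32^{-m}.$$

By Lemma 1, the same order bounds the expected cost per seed of computing $Y_i$ and $Y_{i-1}$. The lemma follows because $\sum_m16^mm^532^{-m}$ converges. □

For $z\in\operatorname{int}A$, define the centered Macbeath region $M(z)\equiv(A-z)\cap(z-A)$. It is the largest set symmetric about the origin whose translate by $z$ lies in $A$. Convexity gives

$$M((1-s)z+su)\supseteq(1-s)M(z)\quad\text{for }u\in A\text{ and }0\le s<1.\tag{7}$$

Say that a frame $(y,E)$ *fits* $z$ if $z\in y+E$ and $4E\subseteq M(z)\subseteq RE$.

For a ray that leaves $A$ at $b$, put $z_j\equiv(1-2^{-j})b$. The starting frame fits $z_0=0$.

**Lemma 5** Suppose that at step $j$ a ray's frame fits $z_j$ and all labels of its test set are $\eta_j$-correct. Then $\hat b$ lies on the segment from $(1-\kappa2^{-j})b$ to $b$, and the ray's next frame fits $z_{j+1}$.

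**Proof of Lemma 5.** Write $z=z_j$, $z'=z_{j+1}$ and $M'=M(z')$. We first show that

$$2^{-j}b\in RE,\qquad2E\subseteq M',\qquad z'+M'\subseteq z+2RE.\tag{8}$$

The middle inclusion follows from (7), since $z'=(z+b)/2$. For $j=0$, the other two hold because $A\subseteq\mathbb B\subseteq RE$.

For $j\ge1$, both points $z\pm2^{-j}b$ lie in $A$, so $2^{-j}b\in M(z)$. Also $z=sz'$ with $2/3\le s\le1$, so (7) gives $M'\subseteq\frac32M(z)$. Thus $z'+M'\subseteq z+2M(z)$, which proves (8).

*The accepted points.* Correct labels give $\hat A\subseteq A$. For $u\in A\cap(z+2RE)$, put $u_\kappa\equiv z+(1-\kappa)(u-z)$. We claim that $u_\kappa\in\hat A$.

Since $z+4E\subseteq A$, we have $u_\kappa+4\kappa E\subseteq A$. A test point $p\in u_\kappa+3\kappa E$ therefore satisfies $p+\kappa E\subseteq A$. It also satisfies $p-z\in3RE$, so $2^{-j}p\in4RE$ by (8). Hence $2\eta_jp\in\kappa E$ and $(1+2\eta_j)p\in A$. This gives $p\in(1-\eta_j)A$, so $p$ is accepted. The claim now follows from (4) with $Q=\kappa E$.

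Taking $u=b$ proves the assertion about $\hat b$. By (8), it also gives $z'-\hat z\in\kappa RE$.

*The next frame.* Taking all $u\in z'+M'$ gives $z'_\kappa+(1-\kappa)M'\subseteq\hat A$. Moreover, $\hat z-z'_\kappa\in2\kappa RE\subseteq\kappa RM'$. Thus

$$\hat M\supseteq(1-\kappa-\kappa R)M'\supseteq\tfrac12M'\supseteq E.$$

Conversely, $z'+\frac12\hat M\subseteq\hat z+\hat M\subseteq A$, so $\frac12\hat M\subseteq M'$. John's theorem for symmetric bodies gives $E^\circ\subseteq\hat M/16\subseteq\sqrt qE^\circ$. Therefore

$$8E^\circ\subseteq M'\subseteq32\sqrt q\,E^\circ,\qquad z'-\hat z\in16\sqrt q\,\kappa RE^\circ=\tfrac14E^\circ.$$

Any frame $(y',E')$ that is $\frac14$-near $(\hat z,E^\circ)$ then has $4E'\subseteq M'\subseteq40\sqrt qE'$ and $z'-y'\in\frac9{16}E'$. It thus fits $z'$.

Finally, (8) gives $E\subseteq\frac R2E'$, $E'\subseteq\frac R2E$ and $y-y'\in(1+R)E$. The two frames are $R^2$-near, so the move is made. □

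**Proof of Theorem 2.** First consider the procedure without halting.

*Correctness.* The origin lies in $A$ and is retained. Fix $x\ne0$. The frame of its ray at step $j$ is determined by earlier outputs, so that frame receives an incorrect label with conditional probability at most $\beta_j$. We have $\sum_j\beta_j\le\alpha/4$.

If no such error occurs, Lemma 5 applies at every step. Then $x$ is retained if $x\in A$. Conversely, if $x$ is retained, then $(1-\kappa2^{1-J})x\in A$, and hence $f(x)\le\delta+a$. Together with (1), the probability of a wrong decision on $x$ is at most $\alpha/2$.

*Counting frames.* Call a member of $\mathscr F$ *good at step $j$* if it fits some point of $(1-2^{-j})\partial A$. We claim that there are $\lesssim2^{j(q-1)/2}$ good frames. For $j=0$ this holds because all good frames are $s$-near the starting frame with $s\lesssim1$.

For $j\ge1$, put $K=(1-2^{-j})A$. Since $K+2^{-j}r\mathbb B\subseteq A$, dilating $K$ about its centroid by $1+2^{-j}r$ keeps it inside $A$. The covering theorem gives $\lesssim2^{j(q-1)/2}$ sets $y+Q$ that cover $K$ and satisfy $2Q\subseteq M(y)$.

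Let $z\in y+Q$. Both points $y\pm2(z-y)$ lie in $A$, so (7) gives

$$\tfrac12M(y)\subseteq M(z)\subseteq\tfrac32M(y).$$

Any two frames that fit points of $y+Q$ are consequently $s$-near with $s\lesssim1$. Each covering set thus accounts for $\lesssim1$ members of $\mathscr F$, which proves the claim.

By Lemma 5, a ray can occupy a frame that is not good only if, at some earlier step $i$, it occupied a good frame that received an incorrect label. The expected number of such frames at step $i$ is $\lesssim2^{i(q-1)/2}\beta_i$. From each, at most $H^{j-i}$ frames can be reached by step $j$. Since $\beta_iH^{j-i}\le1$, the expected number of occupied frames at step $j$ is

$$\lesssim\sum_{i\le j}2^{i(q-1)/2}\lesssim2^{j(q-1)/2}.$$

*Cost.* By Lemma 4, the expected total number of replications, including those for the anchor, is

$$\lesssim\varepsilon^{-2}+\sum_{j=0}^{J-1}2^{j(q-1)/2}(J-j)\lesssim\varepsilon^{-(q-1)/2}.$$

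By Markov's inequality, halting at $4/\alpha$ times this bound adds at most $\alpha/4$ to each error probability. □

### 8.5 Lower Bounds

The affinity of two laws with densities $p$ and $p'$ is $\int\sqrt{pp'}$. If it is at least $1-\omega$, their total variation distance is at most $\sqrt{2\omega}$. Two random signs with means $0$ and $t$ have affinity at least $1-t^2/2$.

**Lemma 6** Consider models $\mathbb P_0,\dots,\mathbb P_m$ and solutions $z_1,\dots,z_m$ such that $z_j\in\mathscr A_\delta$ under $\mathbb P_0$ and $z_j\notin\mathscr A_{\delta+\varepsilon}$ under $\mathbb P_j$. Suppose that each replication is designated, before its output is seen, as a *probe* of at most one index. Suppose also that, given the past, its output has the same law under $\mathbb P_0$ and $\mathbb P_j$ unless it probes $j$, in which case the two laws have affinity at least $1-\omega$, where $0<\omega\le1$. Then a procedure with the pointwise guarantee on these models makes $\gtrsim m/\omega$ probes in the worst case.

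**Proof of Lemma 6.** Suppose that at most $N$ probes are made. Put $\zeta\equiv1-2\alpha$ and $n\equiv\lfloor\zeta^2/(8\omega)\rfloor$. Choose an index $j$ that is probed at most $N/m$ times in expectation under $\mathbb P_0$.

Stop the record of the experiment just before probe $n+1$ of $j$. By backward induction over replications, the laws of this record under $\mathbb P_0$ and $\mathbb P_j$ have affinity at least $(1-\omega)^n\ge1-n\omega$. Their total variation distance is thus at most $\zeta/2$.

The stopped record determines the event that $z_j$ is retained and $j$ is probed at most $n$ times. This event has probability at least $1-\alpha-N/(m(n+1))$ under $\mathbb P_0$ and at most $\alpha$ under $\mathbb P_j$. Hence

$$N\ge\zeta m(n+1)/2\ge\zeta^3m/(16\omega).\qquad\square$$

For the constructions, translate so that $r_0\mathbb B\subseteq\mathscr X\subseteq\mathbb B$. Put $\mu_0(x)\equiv\delta\|x\|^2/r_0^2$, whose gradient has norm at most $1/4$ on $\mathscr X$.

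For small $\rho>0$, choose $m\asymp\rho^{-(q-1)}$ points $z_j$ of norm $r_0$ such that the balls $U_j\equiv z_j+\rho\mathbb B$ are disjoint and avoid the origin. Define

$$\phi_j(x)\equiv\frac{\rho^2}2\left(1-\frac{\|x-z_j\|^2}{\rho^2}\right)_+^2.$$

Each $\phi_j$ is continuously differentiable and supported on $U_j$. It satisfies $\|\nabla\phi_j\|\le2\rho$, and inside $U_j$ its Hessian has all eigenvalues at least $-2$. Thus $\|x\|^2+\sum_jb_j\phi_j(x)$ is convex for every $b\in\{0,1\}^m$.

**Proof of Theorem 3.** (a) Let $Y(x,\xi)=\mu_0(x)+\xi x^{(1)}/2$, where $\xi$ is a random sign. Its mean is $0$ under $\mathbb P_0$ and $4\varepsilon/r_0$ under $\mathbb P_1$. The solution $(r_0,0,\dots,0)$ has optimality gap $\delta$ in the first model and at least $\delta+2\varepsilon$ in the second.

Reveal each seed when it is first used, and count that use as a probe. Lemma 6 applies with one index and $\omega\lesssim\varepsilon^2$.

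(b) Take $\rho^2=128\varepsilon$. Let $\psi$ vanish on $(-\infty,0]$ and have derivative $\frac18\min\{2s/\rho^2,1\}$ at $s>0$. For $b\in\{0,1\}^m$, put

$$F_b(x)\equiv\mu_0(x)+\psi\Big(\|x\|^2-r_0^2+\sum_jb_j\phi_j(x)\Big).$$

This function is convex and continuously differentiable, and its gradient has norm at most 1. Its minimum is $F_b(0)=0$, and $F_b(z_j)=\delta+4\varepsilon b_j$. The bit $b_j$ affects it only on $U_j$.

Let $\mathbb P_0$ be the noise-free model with $b=0$, and let $\mathbb P_j$ be the one in which only $b_j$ equals 1. The first simulation of any solution in $U_j$ counts as a probe of $j$. Lemma 6 applies with $\omega=1$.

(c) For $q=1$ this follows from (a), so let $q\ge2$. The argument is of the kind used for noisy queries by Feige et al. (1994).

Draw $\vartheta$ uniformly from $\{0,1\}^m$. Let a seed consist of $m$ independent fair bits $\xi_j$, and let its sample path be $F_b$ with $b_j=\vartheta_j\xi_j$. The optimality gap of $z_j$ is then $\delta+2\varepsilon\vartheta_j$. A procedure with the uniform guarantee therefore recovers $\vartheta$ with probability at least $1-\alpha$.

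Whenever the procedure simulates in $U_j$, reveal $b_j$ for the seed used. Let $n_j$ be the number of distinct seeds for which this happens, so that $\sum_jn_j\le N$ for a budget of $N$. The likelihood factors over $j$, so the coordinates of $\vartheta$ are independent under the posterior. If all revealed values of $b_j$ are zero, any guess of $\vartheta_j$ is wrong with posterior probability at least $2^{-n_j-1}$.

By Hoeffding's inequality, at least $m/4$ coordinates of $\vartheta$ are zero except with probability $e^{-m/8}$. On that event, at least $m/4$ indices reveal only zeros, and Jensen's inequality shows that their error probabilities sum to at least $(m/8)2^{-4N/m}$. Thus

$$1-\alpha\le e^{-m/8}+\exp\!\big(-\tfrac m8\,2^{-4N/m}\big).$$

For large $m$, this forces $N\gtrsim m\log m$. □

**Proof of Theorem 5.** Take $\rho^2=4\varepsilon r_0^2/\delta$, and let $\mu_j\equiv\mu_0+(\delta/r_0^2)\phi_j$. This function is convex, has minimum 0, and has gradient of norm at most $1/2$. Also $\mu_0(z_j)=\delta$ and $\mu_j(z_j)=\delta+2\varepsilon$. In both parts, $\mathbb P_j$ will have performance function $\mu_j$.

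(a) Let $Y(x,\xi)=\mu_j(x)+\xi_0+\sum_{i=1}^q\xi_ix^{(i)}$. The $\xi_i$ are independent with density $s^{-1}\cos^2(\pi t/(2s))$ on $[-s,s]$, where $s=1/(2\sqrt q)$. Assumption 1 holds with $L\equiv1$.

An output at $x$ is equivalent to $(Y-G^\top x,G)$, which is a translate of $(\xi_0,\dots,\xi_q)$. The translations under $\mathbb P_0$ and $\mathbb P_j$ agree outside $U_j$ and differ by $\lesssim\rho$ inside it. The square root of the joint density is Lipschitz with compact support. The affinity is therefore at least $1-\omega$ with $\omega\lesssim\rho^2$.

(b) Let $Y(x,\xi)=\mu_0(x)+(\delta/r_0^2)\sum_i\xi_i\phi_i(x)/\rho$, where the $\xi_i$ are independent random signs. They have mean zero, except that $\mathbb E\xi_j=\rho$ under $\mathbb P_j$. The sample-path gradients have norm at most $1/2$.

The first time a seed is used in $U_j$, reveal its $\xi_j$ and count a probe of $j$. Again $\omega\lesssim\rho^2$.

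In both cases, Lemma 6 gives a budget $\gtrsim m/\rho^2\asymp\varepsilon^{-(q+1)/2}$. □
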